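# A Short Proof of the Degree Lower Bound for the AND of Two Majorities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof that every polynomial which sign-represents the AND of two $n$-bit majorities has degree greater than $\frac14\log_{11} n$. This implies the $\Omega(\log n/\log\log n)$ bound of O'Donnell and Servedio, and also the optimal $\Omega(\log n)$ bound later obtained by Sherstov. The proof needs no duality, determinants or rational approximation. It uses the pigeonhole principle to find a point where one monomial outweighs all the others. Separately, we combine two known arguments into a short proof of O'Donnell and Servedio's upper bounds for Boolean formulas.

**Keywords:** polynomial threshold functions, degree, majority, dominant monomials, formulas

## 1. INTRODUCTION

A real polynomial $p$ *sign-represents* a function $f:\{-1,1\}^n\to\{-1,1\}$ if $f(x)p(x)>0$ for every input $x$. The least degree of such a polynomial is the *threshold degree* $\mathrm{thr}(f)$. A majority has threshold degree 1, but the AND of two majorities on disjoint variables has threshold degree tending to infinity. This example is a basic obstacle to learning intersections of halfspaces by linear programming. In this paper we show that its optimal lower bound follows from a short counting argument.

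### 1.1 Previous work

Write $\mathsf{AND\text{-}MAJ}_n$ for the AND of two $n$-bit majorities. Beigel, Reingold and Spielman [2] showed that its threshold degree is $O(\log n)$. The matching lower bound was reached in three stages:

- Minsky and Papert [11] proved a bound of $\omega(1)$.
- O'Donnell and Servedio [12, Theorem 17] proved $\Omega(\log n/\log\log n)$. They solve the dual linear program by Cramer's rule, and find the signs of the resulting determinants by analyzing cycle decompositions and lattice paths.
- Sherstov [16] proved $\Omega(\log n)$, as conjectured in [12]. He uses duality to turn a sign-representation of a conjunction into rational approximations of its two parts. He then proves a lower bound for rational approximation of majority.

Recently Bun and Juvekar [4] gave a brief argument that no polynomial has the sign pattern of AND on all four open quadrants of a square: the lowest homogeneous part dominates near the origin and has the wrong symmetry. This is close in spirit to our proof, but it gives no degree bound on a finite domain. For their quantitative statement they appeal to approximation theory, including [16].

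O'Donnell and Servedio also proved degree upper bounds for formulas of size $s$ and depth $d$. Work on quantum query algorithms [1, 15] later gave approximating polynomials of degree $O(\sqrt s)$ at every depth, and Lee [10] proved $\mathrm{thr}(f)\le\sqrt s$.

### 1.2 Our results

We take the main theorem of [12] to be its lower bound for $\mathsf{AND\text{-}MAJ}_n$, whose proof is the largest part of that paper. We prove it in optimal form.

**THEOREM 1.** *For every odd $n$, $\mathrm{thr}(\mathsf{AND\text{-}MAJ}_n)>\frac14\log_{11}n$.*

As a supplement, we derive both formula bounds of [12] (Theorems 6 and 7 there) with smaller logarithmic factors. The remaining results of [12] rest on an XOR lemma which already has a very short proof, and we do not revisit them.

### 1.3 Our techniques

At the four points $(\pm x,\pm y)$, the signs of a monomial multiply to $+1$, while the signs required by AND multiply to $-1$. So it is enough to find one point at which a single monomial dictates the sign of the polynomial.

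We look among the points $(11^k,11^\ell)$. For a polynomial of degree $d$, the largest monomial changes at most $d$ times along each row or column of this grid. Hence, within a square of side $4d+1$, some point has the same largest monomial as its four neighbors. At that point the other monomials decay geometrically.

Domination by one monomial is called *lopsidedness* in the theory of amoebas [14]. The geometric decay in Claim 5 is a known estimate from that area, due to Forsgård [6, Section 4.1]; see also [5]. The count in Claim 4 was suggested by Passare and Rullgård's theorem [13] that the amoeba of a plane curve of degree $d$ has area $O(d^2)$. We assume none of these results, and we know of no earlier application of them to threshold degree.

The ingredients for the formula bounds are not new. We feed a matrix of Belovs [3] into the formula-size argument of Laplante, Lee and Szegedy [9] (see also [7, 8]). This avoids constructing a quantum algorithm or a span program.

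### 1.4 Organization

Section 2 recalls symmetrization, and Section 3 proves Theorem 1. Section 4, which is independent of that proof, treats formulas. Section 5 lists some questions.

## 2. PRELIMINARIES

We let $1$ stand for TRUE. For odd $n$ and $u,v\in\{-1,1\}^n$, the value $\mathsf{AND\text{-}MAJ}_n(u,v)$ is $1$ if $\sum_t u_t$ and $\sum_t v_t$ are both positive, and is $-1$ otherwise. As in [12], we first pass to two variables.

**CLAIM 2 (Minsky and Papert [11]).** *Let $d=\mathrm{thr}(\mathsf{AND\text{-}MAJ}_n)$. There is a real polynomial $q(x,y)$ of degree at most $d$ such that, for all odd integers $x,y\in[-n,n]$, we have $q(x,y)>0$ if $x,y>0$, and $q(x,y)<0$ otherwise.*

PROOF. Take a multilinear sign-representation of degree $d$ and average it over all permutations of the $u$ variables and of the $v$ variables. The result is still a sign-representation. It is a linear combination of products $e_i(u)e_j(v)$ of elementary symmetric polynomials with $i+j\le d$. Put $x=\sum_t u_t$. On the cube we have $e_0=1$, $e_1=x$, and
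$$x\,e_i=(i+1)e_{i+1}+(n-i+1)e_{i-1}\qquad(1\le i<n).$$
So $e_i(u)$ is a polynomial of degree at most $i$ in $x$. Likewise $e_j(v)$ is a polynomial of degree at most $j$ in $y=\sum_t v_t$. □

## 3. A LOWER BOUND FOR THE AND OF TWO MAJORITIES

Say that a term of a polynomial *dominates* at a point if its absolute value there exceeds the sum of the absolute values of all the other terms.

**LEMMA 3.** *Let $q=\sum c_{ij}x^iy^j$ be a nonzero real polynomial of degree at most $d$. There are $k,\ell\in\{0,1,\dots,4d\}$ such that some term of $q$ dominates at $(11^k,11^\ell)$.*

### 3.1 Proof of Theorem 1

Take $d$ and $q$ from Claim 2, and suppose that $11^{4d}\le n$. By Lemma 3, some term $c_{ij}x^iy^j$ dominates at a point $(x,y)$ whose coordinates are odd integers in $[1,n]$.

Negating a coordinate does not change the absolute value of any term. Hence
$$\mathrm{sgn}\,q(\sigma x,\tau y)=\mathrm{sgn}(c_{ij})\,\sigma^i\tau^j\qquad\text{for all }\sigma,\tau\in\{-1,1\}.$$
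These four signs have product $+1$. By Claim 2, however, one of them is positive and three are negative. This contradiction shows that $11^{4d}>n$. □

### 3.2 Proof of Lemma 3

At a point $(k,\ell)\in\mathbf Z^2$, give each exponent pair $(i,j)$ the *weight*
$$|c_{ij}|\,11^{ik+j\ell}.$$
The *leader* at $(k,\ell)$ is the pair of largest weight, with ties broken by one fixed ordering of the pairs. Call $(k,\ell)$ *stable* if it has the same leader as each of its four neighbors $(k\pm1,\ell)$ and $(k,\ell\pm1)$. The lemma follows from two claims.

**CLAIM 4.** *The square $\{0,1,\dots,4d\}^2$ contains a stable point.*

**CLAIM 5.** *If $(k,\ell)$ is stable, then the term indexed by its leader dominates at $(11^k,11^\ell)$.*

**Proof of Claim 4:** Suppose that the leader changes from $(i,j)$ to $(i',j')$ as we step from $(k,\ell)$ to $(k+1,\ell)$. The step multiplies the weights of these pairs by $11^i$ and $11^{i'}$ respectively. If $i'\le i$, then $(i,j)$ would still beat $(i',j')$, either outright or by the same tie-break. So $i'>i$.

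Since $0\le i\le d$, the leader changes at most $d$ times along any row of $\mathbf Z^2$. Thus at most $2d$ points in each row have a horizontal neighbor with a different leader. By symmetry, at most $2d$ points in each column have a vertical neighbor with a different leader. The number of unstable points in the square is therefore at most $4d(4d+1)<(4d+1)^2$. □

**Proof of Claim 5:** Let the leader $(i,j)$ have weight $W>0$ at $(k,\ell)$, and let another pair $(i+a,j+b)$ have weight $w$ there. Since $(i,j)$ also leads at the four neighbors, we have $11^{\pm a}w\le W$ and $11^{\pm b}w\le W$. That is,
$$w\le 11^{-\max(|a|,|b|)}\,W.$$
For each $r\ge1$ there are $8r$ integer pairs $(a,b)$ with $\max(|a|,|b|)=r$. So the total weight of all pairs other than the leader is at most
$$W\sum_{r\ge1}\frac{8r}{11^r}=\frac{88}{100}\,W<W.\qquad\square$$

This completes the proof of Theorem 1.

### 3.3 Discussion

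The dual solution in [12] also lives on points of the form $(\pm h^k,\pm h^\ell)$. There the ratio is $h=\Theta(d^9)$, so that the leading term of each determinant dominates, and this costs the factor $\log\log n$. We instead let the polynomial determine which four points we inspect. A constant ratio then suffices, because the series in Claim 5 does not depend on $d$.

## 4. UPPER BOUNDS FOR BOOLEAN FORMULAS

Our formulas use NOT gates and AND and OR gates of any fan-in, and their size is the number of leaves. We write $|\cdot|_\infty$ for the maximum absolute value on the cube. Logarithms in this section are to base 2.

**THEOREM 6.** *Let $f:\{-1,1\}^n\to\{-1,1\}$ have a formula of size $s$. For every integer $D\ge1$ there is a polynomial $p$ of degree less than $D$ with $|p-f|_\infty\le\sqrt s/D$. In particular, $\mathrm{thr}(f)\le\sqrt s$.*

**COROLLARY 7.** *For $0<\delta\le\frac12$, the $0/1$ value of a formula of size $s$ is approximated everywhere within $\delta$ by a polynomial of degree $O(\sqrt s\log\frac1\delta)$.*

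**COROLLARY 8.** *If $f$ has a formula of depth $d\ge1$ and size $s\ge2$, then $\mathrm{thr}(f)\le 2^{O(d)}s^{a_d}\log s$, where $a_d=\frac12-\frac1{2^{d+1}-2}$.*

Corollary 7 with $\delta=1/s$ implies Theorem 6 of [12], and Corollary 8 implies Theorem 7 of [12].

### 4.1 Proof of Theorem 6

Let $\epsilon$ be the least error attainable in degree less than $D$, and assume $\epsilon>0$. Linear programming duality (see [3, Theorem 6]) gives a real function $\psi$ on the cube with
$$\sum_x|\psi(x)|=1,\qquad \sum_x\psi(x)f(x)=\epsilon,\qquad \sum_x\psi(x)p(x)=0\ \text{ whenever }\deg p<D.$$
Let $X$ be the support of $\psi$. Then $u=\sqrt{|\psi|}$ and $v=\psi/u$ are unit vectors in $\mathbf R^X$.

Put $V_k=\{pu:\deg p\le k\}$, where products are pointwise, so that $V_{-1}=\{0\}$ and $V_n=\mathbf R^X$. Let $P_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, and let $N=\sum_{k=0}^n kP_k$. Up to truncation, sign and a shift, this is the matrix of [3, Section 3].

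For a Boolean function $g$, let $M_g$ be the diagonal matrix of its values on $X$. Using the spectral norm, define
$$C(g)=\|NM_g-M_gN\|.$$
The vector $v$ is orthogonal to $V_{D-1}$, and $\langle v,fu\rangle=\epsilon$. So the component of $fu$ orthogonal to $V_{D-1}$ has length at least $\epsilon$. Since $Nu=0$, we get
$$D\epsilon\le\|N(fu)\|=\|(NM_f-M_fN)u\|\le C(f).$$
It remains to prove $C(f)^2\le s$, which we do by induction on the formula.

*Leaves.* Let $M=M_{x_t}$. This matrix is symmetric and maps $V_k$ into $V_{k+1}$, so $P_jMP_k=0$ when $|j-k|>1$. With $\mathrm i=\sqrt{-1}$ and the unitary matrix $U=\sum_k\mathrm i^kP_k$, it follows that
$$NM-MN=\sum_{|j-k|\le1}(j-k)P_jMP_k=\frac{UMU^*-U^*MU}{2\mathrm i}.$$
Hence $C(x_t)\le1$.

*Gates.* The $(x,y)$ entry of $NM_g-M_gN$ is $N(x,y)(g(y)-g(x))$. Thus $C(g)=2\|N_g\|$, where $N_g$ is the submatrix of $N$ whose rows have $g=1$ and whose columns have $g=-1$. (An empty matrix has norm 0.)

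Suppose $g=\bigwedge_tg_t$. Split the columns of $N_g$ into blocks $B_t$ according to the first $t$ for which $g_t=-1$. Each $B_t$ is a submatrix of $N_{g_t}$, so
$$\|N_g\|^2=\Big\|\sum_tB_tB_t^T\Big\|\le\sum_t\|N_{g_t}\|^2.$$
Therefore $C(g)^2\le\sum_tC(g_t)^2$. Negation leaves $C$ unchanged, so the same inequality holds at OR gates. □

### 4.2 Proofs of the corollaries

**Proof of Corollary 7:** Take $p$ from Theorem 6 with $D=\lceil3\sqrt s\,\rceil$, so that $\frac34p(x)f(x)\in[\frac12,1]$ for all $x$. For odd $m$, let $A_m(z)$ be the probability that $m$ independent $\pm1$ bits of mean $z$ have positive sum. This is a polynomial of degree at most $m$. By Hoeffding's inequality, $A_m(\frac34p)$ is within $e^{-m/8}$ of $(1+f)/2$. Choose $m=O(\log\frac1\delta)$. □

**Proof of Corollary 8:** As in [12], we combine approximating polynomials with rational functions in the manner of [2]. Push all negations to the leaves, use $0/1$ values, and fix $\delta=1/(4s^2)$.

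We show that every formula of depth at most $d$ and size $m\le s$ is approximated within $\delta$ by a ratio $P/Q$, where $Q>0$ on the cube and $P,Q$ have degree at most $c^dm^{a_d}\log s$. Here $c$ is a large absolute constant. The polynomial $2P-Q$ is then a sign-representation.

By De Morgan's laws we may assume that the top gate is an OR. Let $R$ be the sum of $\delta$-approximations to its inputs. Then $|R|\le s\delta$ if the OR is false, and $R\ge1-s\delta\ge\frac12$ if it is true. So
$$\frac{R^4}{R^4+\delta/16}$$
approximates the OR within $\max(16s^4\delta^3,\delta)=\delta$. For $d=1$ the inputs are literals, and this ratio has degree at most 4.

For depth $d+1$, put $T=m^{2a_{d+1}}$. Approximate the inputs of size at most $T$ by Corollary 7. The sum of these polynomials has degree $O(m^{a_{d+1}}\log s)$. Approximate the inputs of sizes $m_t>T$ by induction. Their degrees add when we pass to a common denominator, and since $a_{d+1}=1/(3-2a_d)$,
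$$\sum_{m_t>T} m_t^{a_d}\le mT^{a_d-1}=m^{a_{d+1}}.$$
The final degree is at most $4(c^d+O(1))\,m^{a_{d+1}}\log s\le c^{d+1}m^{a_{d+1}}\log s$. □

## 5. QUESTIONS AND FUTURE WORK

- Does $\mathrm{thr}(\mathsf{AND\text{-}MAJ}_n)/\log n$ converge, and if so, to what? We have not tried to optimize the constant in Theorem 1.
- Can the counting argument be extended to the AND of $m$ majorities, with a bound that grows with $m$ as well as $n$?

## 6. REFERENCES

[1] A. Ambainis, A. Childs, B. Reichardt, R. Špalek, and S. Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM Journal on Computing*, 39(6):2513–2530, 2010.

[2] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[3] A. Belovs. A direct reduction from the polynomial to the adversary method. arXiv:2301.10317, 2023.

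[4] M. Bun and M. Juvekar. $\mathrm{UPP}^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] A. Ergür, G. Paouris, and J. M. Rojas. Tropical varieties for exponential sums and their distance to amoebae. arXiv:1412.4423, 2014.

[6] J. Forsgård. On the multivariate Fujiwara bound for exponential sums. arXiv:1612.03738, 2016.

[7] P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. In *Proceedings of the 39th STOC*, pages 526–535, 2007.

[8] E. Koutsoupias. Improvements on Khrapchenko's theorem. *Theoretical Computer Science*, 116(2):399–403, 1993.

[9] S. Laplante, T. Lee, and M. Szegedy. The quantum adversary method and classical formula size lower bounds. *Computational Complexity*, 15(2):163–196, 2006.

[10] T. Lee. A note on the sign degree of formulas. arXiv:0909.4607, 2009.

[11] M. Minsky and S. Papert. *Perceptrons* (expanded edition). MIT Press, 1988.

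[12] R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. In *Proceedings of the 35th STOC*, 2003. Journal version in *Combinatorica*, 2010. Theorem numbers refer to the conference version.

[13] M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 121(3):481–507, 2004.

[14] K. Purbhoo. A Nullstellensatz for amoebas. *Duke Mathematical Journal*, 141(3):407–445, 2008.

[15] B. Reichardt. Reflections for quantum query algorithms. In *Proceedings of the 22nd SODA*, pages 560–569, 2011.

[16] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6):2329–2374, 2013. arXiv:0910.1862.
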